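# An Independence Lower Bound for Multi-Task Parallel Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limited fork-join model, jobs arrive as a Poisson process, send one task to each of $k$ randomly chosen FIFO servers out of $n$, and wait for the slowest task. Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant proved that treating the task delays as independent overestimates the job delay $T$. We determine how large this overestimate can be.

We first prove a matching lower bound. For i.i.d. task sizes, every $k\le n$ and every load below one,
$$F(\tau)^k\le \mathbb P(T\le\tau)\le F(\tau)^{k/d},\qquad d=1+\frac{(k-1)^2}{n-1},$$
where $F$ is the cdf of a task delay. No bound valid for all loads and size distributions can have an exponent $1.3$ times as large. If the arrival rate may vary with time, the exponent $k/d$ is exactly optimal. We also find the exact asymptotics, as $k\to\infty$, of the worst-case error of the independence bound over loads and size distributions. This error vanishes if and only if $k=o(\sqrt n)$.

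We next give the tasks of a job a common size, regularly varying with index $-\alpha<-1$. The worst case is then attained at every fixed load when $k^2/n$ has a positive finite limit. For $k=n^\beta$ with $0<\beta<1$, job delay grows as $n^{\min(\beta,1-\beta)/(\alpha-1)+o(1)}$, so it peaks at $\beta=1/2$. Its limit law changes at each of $\beta=1/2,\,2/3,\,3/4,\dots$

## 1 Introduction

### The problem

The *limited fork-join* model has $n$ FIFO servers and a Poisson stream of jobs. Every job places one task at each of $k$ distinct, uniformly chosen servers, and its delay $T$ is the largest of its task delays. One task delay has a known M/G/1 distribution $F$. The distribution of $T$ is unknown in general, because the $k$ queues have served some of the same earlier jobs.

Wang et al. [1] proved the *independence upper bound* $\mathbb P(T\le\tau)\ge F(\tau)^k$. They also showed that its error vanishes when $k=o(n^{1/4})$, for a fixed load and a fixed size distribution with finite variance. We ask how far their bound can be improved, for given $n$ and $k$, without restricting the load or the size distribution.

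### Motivation

An upper bound certifies that a delay target is met. A lower bound is needed to tell whether the certificate wastes capacity. The error estimate in [1] grows without bound as the load approaches one or the size variance grows, and these are the cases in which delay matters most.

It is also natural to let the task sizes of a job be dependent. When a file is cut into $k$ equal chunks, for example, a large file produces $k$ large tasks at once.

### Our approach and what makes this problem hard

**Non-asymptotic regime.** The coupling in [1] requires that no job visit two of the $k$ queues during one relaxation time. Relaxation times are unbounded over loads and size distributions, so this method cannot give a uniform result. The generalized Hölder inequality avoids relaxation times, but its exponent is the *largest* number of the $k$ queues that one job can visit. That number is $k$, and the resulting bound is trivial.

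We show that for decreasing functions of a Poisson input, the largest overlap can be replaced by the *average* overlap. A job that visits one of the $k$ queues visits on average $d=1+(k-1)^2/(n-1)$ of them.

**Heavy-tailed regime.** Suppose that the tasks of a job share one heavy-tailed size. When $k\gg\sqrt n$, the $k$ queues together see almost every job in the system, so adding queues reveals no larger jobs. The delay is then governed by how many large jobs meet at one server. The work lies in controlling all the smaller jobs at all $k$ servers simultaneously.

### Results

Theorem 1 is the *independence lower bound*: job delay is stochastically at least the maximum of $k/d$ independent task delays. For $n=10^4$ and $k=20$, it places the cdf of $T$ between $F^{20}$ and $F^{19.3}$, whatever the load and the size distribution. A version holds for dependent task sizes.

Theorem 2 shows that the exponent is sharp, exactly for time-varying arrival rates and within a factor $1.3$ in steady state. Theorem 3 finds the worst-case error of the independence upper bound. Theorem 4 finds the limit laws of job delay for equal, regularly varying sizes when $k\to\infty$ and $k=o(n)$.

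With i.i.d. sizes, the examples behind Theorem 3 have load of order $1/k$. We do not claim that $\sqrt n$ is the threshold for i.i.d. sizes at one fixed load and distribution, and we do not study total variation independence of workloads. With equal sizes, our examples have a fixed distribution and any fixed load.

### Organization of the paper

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 proves Theorems 1–3 and Section 6 proves Theorem 4. Section 7 concludes. Appendix A lists the standard facts (F1)–(F5) that we use.

## 2 Related Work

**Limited fork-join model.** The closest work is [1], which also remarks that its condition can be relaxed to $k=o(n^{1/3}/\log^m n)$ for some $m$. Rizk et al. [2] give upper bounds on the delay tail. Lee et al. [3] bound the mean from both sides for exponential sizes. Raaijmakers et al. [4] allow dependent heavy-tailed sizes and find the tail index of delay for fixed $n$ and $k$. Our lower bound covers the whole distribution at all parameter values.

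**Classic fork-join model.** For $k=n$, bounds go back to [5, 6]. Schol, Vlasiou and Zwart obtain limits for the largest waiting time with light tails [7], and with a common heavy-tailed factor multiplied by independent Weibull factors [8]. There every server receives every job, so the transitions of Theorem 4 do not arise.

**Hölder-type inequalities.** Our Lemma 1 refines Finner's inequality [9] for decreasing Poisson functionals. Its Gaussian analogue is due to Chen, Dafnis and Paouris [10]. The idea that decreasing Poisson functionals satisfy such improved inequalities comes from the restricted hypercontractivity of Nourdin, Peccati and Yang [11]. For two queues sharing a fraction $q$ of their input, their theorem gives the exponent $1+\sqrt q$, while Lemma 1 gives $1+q$ and handles any number of queues.

Our proof uses semigroup interpolation in the manner of Carlen, Lieb and Loss [12]. It averages over overlaps much as Janson's inequality does [13]. Lemma 3 uses an exponential moment estimate of the kind behind tail bounds for read-$k$ families [14].

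## 3 Model and Notation

| Symbol | Meaning |
|---|---|
| $n,\ k$ | numbers of servers and of tasks per job, $n\ge2$, $1\le k\le n$ |
| $p,\ q$ | $k/n$ and $(k-1)/(n-1)$ |
| $d$ | average overlap, $1+(k-1)q$ |
| $\lambda,\ \Lambda$ | task rate per server, and job rate $\lambda/p$ |
| $X,\ G,\ \bar G$ | a task size, its cdf, and $1-G$ |
| $\rho$ | load, $\lambda\mathbb EX\in(0,1)$ |
| $T,\ \hat T$ | job delay, and job delay with independent queues |

**Basic notation.** We write $[m]=\{1,\dots,m\}$ and use $\Rightarrow$ for weak convergence. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

**Jobs and tasks.** Jobs arrive at rate $\Lambda$. Each independently draws a uniform $k$-subset $S\subseteq[n]$ and, independently of $S$, an exchangeable vector of $k$ sizes with marginal $G$. The model of [1] has *i.i.d. sizes*. We speak of *equal sizes* when the $k$ entries coincide. *Unit sizes*, $X\equiv1$, belong to both cases.

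**Queueing dynamics.** We observe the system at time $0$. The input $\xi_i$ of server $i$ is the set of pairs $(t,x)$ such that a task of size $x$ arrived there at time $-t\le 0$. It is a Poisson process with intensity $\sigma=\lambda\,dt\,G(dx)$. Let $A_i(t)$ be the work brought to server $i$ during $[-t,0]$. The steady-state workloads are
$$W_i=\sup_{t\ge0}\,\bigl(A_i(t)-t\bigr).\tag{1}$$
When we explicitly allow a *time-varying rate*, $\lambda$ is a locally integrable function of time, no condition is put on the load, and $W_i$ is still defined by (1).

**Job delay.** A tagged job with sizes $X_1,\dots,X_k$ arrives at time $0$. By symmetry we may send it to the servers in $[k]$. Set
$$T=\max_{i\le k}(W_i+X_i),\qquad \hat T=\max_{i\le k}(\hat W_i+X_i),$$
where the $\hat W_i$ are independent copies of $W_1$, independent of the sizes. Let $F$ be the cdf of $W_1+X_1$. For i.i.d. sizes, $\mathbb P(\hat T\le\tau)=F(\tau)^k$.

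## 4 Main Results

The first inequality below is the bound of [1], extended to dependent sizes. The second is the independence lower bound.

**Theorem 1.** *For all $n$, $k$, $\rho$, $G$, any dependence among the sizes of a job, and all $\tau\ge0$,*
$$\mathbb P(\hat T\le\tau)\le\mathbb P(T\le\tau)\le\mathbb P(\hat T\le\tau)^{1/d}.\tag{2}$$
*This also holds conditionally on $X_1,\dots,X_k$, and for time-varying rates. For i.i.d. sizes it reads $F(\tau)^k\le\mathbb P(T\le\tau)\le F(\tau)^{k/d}$.*

**Corollary 1.** *We have $\mathbb E\hat T/d\le\mathbb ET\le\mathbb E\hat T$. For i.i.d. exponential sizes with rate $\mu$, and $H_k$ the $k$-th harmonic number,*
$$\frac{H_k-\ln d}{\mu-\lambda}\le\mathbb ET\le\frac{H_k}{\mu-\lambda}.$$

To describe sharpness we use two functions:
$$h(c)=\int_0^1(1-e^{-cy})\,dy=1-\frac{1-e^{-c}}c,\qquad \psi(x)=\sup_{s\ge0}e^{-s}(e^{xs}-1)=x(1-x)^{(1-x)/x}.$$
The function $h$ is concave and increases from $h(0)=0$ to $1$. The ratio $\psi(x)/x$ extends continuously to $[0,1]$, with values in $[1/e,1]$.

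**Theorem 2.** *Fix $n$ and $k$, take unit sizes, and consider the inequality $\mathbb P(T\le\tau)\le F(\tau)^\kappa$.*

*(a) If it holds in steady state for all loads and all $\tau$, then $\kappa\le k(1-h(d-1))<1.3\,k/d$.*

*(b) If it holds for all time-varying rates and all $\tau$, then $\kappa\le k/d$.*

Let $\Delta(n,k)$ be the supremum of $\mathbb P(T\le\tau)-\mathbb P(\hat T\le\tau)$ over $\rho$, $G$ and $\tau$, in steady state with i.i.d. sizes.

**Theorem 3.** *For all $n$ and $k$,*
$$\frac{\min(1,d-1)}{4e}\le\Delta(n,k)\le\frac{d-1}{e}.\tag{3}$$
*Thus, as $n\to\infty$, $\Delta(n,k)\to0$ if and only if $k=o(\sqrt n)$. Along any sequence with $k\to\infty$,*
$$\Delta(n,k)\sim\psi\bigl(h(k^2/n)\bigr).\tag{4}$$
*The same statements hold with equal sizes in place of i.i.d. sizes.*

So the worst-case error is asymptotic to $k^2/(2en)$ for $1\ll k\ll\sqrt n$. It tends to $0.167\ldots$ for $k\sim\sqrt n$, and to $1$ for $k\gg\sqrt n$.

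We now fix the load and the distribution. Suppose that $\bar G$ is regularly varying with index $-\alpha$, where $\alpha>1$. For large $m$, define $a(m)$ by
$$m\lambda\,\mathbb E(X-a(m))^+=1-\rho.\tag{5}$$
By (F3) and (F5), as $m\to\infty$,
$$a(m)=m^{1/(\alpha-1)+o(1)},\qquad m\,\mathbb P(W_1>v\,a(m))\to v^{1-\alpha}\quad(v>0).\tag{6}$$
Hence $\mathbb P(\hat T\le v\,a(k))\to\exp(-v^{1-\alpha})$ as $k\to\infty$, so independence predicts a delay of order $a(k)$.

To describe the true limits, let $\Pi$ be a Poisson process on $(0,\infty)^2$ with intensity $\alpha(\alpha-1)y^{-\alpha-1}\,ds\,dy$. A point $(s,y)$ stands for a job of age $s$ and size $y$. For a finite set $I$ of points, let
$$w(I)=\sum_{(s,y)\in I}y-\max_{(s,y)\in I}s,\qquad w(\emptyset)=0.$$
Fix an integer $r\ge1$ and $c\in(0,\infty]$. Call every set of fewer than $r$ points *admissible*. Make each set of exactly $r$ points admissible independently with probability $1-e^{-c}$. Larger sets are not admissible. Define
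$$V_{r,c}=\sup\{w(I):I\subset\Pi\text{ admissible}\}.$$
This variable is almost surely positive, since infinitely many points have $y>s$. It is almost surely finite, since $w(I)\le\sum_I(y-s/r)$ and only finitely many points have $y-s/r>1$.

**Theorem 4.** *Take equal sizes, with $\lambda$ and $G$ fixed and $\bar G$ regularly varying with index $-\alpha<-1$. Let $k\to\infty$ and $p=k/n\to0$.*

*(a) If $kp\to0$, then $\mathbb P(T\le v\,a(k))\to\exp(-v^{1-\alpha})$ for $v>0$.*

*(b) If $kp^r\to c\in(0,\infty]$ and $kp^{r+1}\to0$ for an integer $r\ge1$, then $T/a(n/k)\Rightarrow V_{r,c}$.*

*(c) If $R:=\ln k/\ln(n/k)\to\infty$, then $T/(R\,a(n/k))\to1$ in probability.*

Every sequence with $k\to\infty$ and $p\to0$ has a subsequence in one of these cases, as one sees by making each $kp^r$ converge in $[0,\infty]$. The transitions occur at $k\asymp n^{r/(r+1)}$.

**Corollary 2.** *In the setting of Theorem 4:*

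*(a) If $k^2/n\to c\in(0,\infty)$, then $\sup_\tau[\mathbb P(T\le\tau)-\mathbb P(\hat T\le\tau)]\to\psi(h(c))$, the worst-case value in (4).*

*(b) If $\sqrt n\ll k\ll n^{2/3}$, then $\sup_\tau|\mathbb P(T\le\tau)-\mathbb P(\hat T\le\tau)^{1/d}|\to0$, so the lower bound is asymptotically exact.*

*(c) If $k=\lfloor n^\beta\rfloor$ with $0<\beta<1$, then in probability*
$$\frac{\ln T}{\ln n}\to\frac{\min(\beta,1-\beta)}{\alpha-1},\qquad\frac{\ln\hat T}{\ln n}\to\frac{\beta}{\alpha-1}.$$

## 5 Proofs of the Independence Lower Bound and Its Sharpness

**Proof Sketch.** Lemma 1 is a Hölder-type inequality for any $m$ servers. Applied to the $k$ servers of the tagged job, it gives Theorem 1. Applied to all $n$ servers, it gives the finer estimate in Lemma 3. The matching example, Lemma 2, is the event that a job with unit sizes finds all of its servers idle.

### 5.1 Lemmas Needed for Theorems 1–3

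A function of a point configuration is *decreasing* if adding a point never increases it. Let $N_m$ have the law of $|S\cap[m]|$ given $1\in S$, and put $d_m=\mathbb EN_m=1+(m-1)q$. Then $d_k=d$ and $d_n=k$.

**Lemma 1.** *Let $m\le n$, and let $f_1,\dots,f_m$ be measurable, decreasing and $[0,1]$-valued. Then, also for time-varying rates,*
$$\prod_{i=1}^m\mathbb Ef_i(\xi_i)\le\mathbb E\prod_{i=1}^mf_i(\xi_i)\le\prod_{i=1}^m\bigl(\mathbb E[f_i(\xi_i)^{d_m}]\bigr)^{1/d_m}.$$

**Lemma 2.** *For unit sizes in steady state, $F(1)=1-\rho$ and*
$$\mathbb P(T\le1)\ge(1-\rho)^k\,e^{k\rho\,h(d-1)}.$$

**Lemma 3.** *For i.i.d. sizes, if $\mathbb P(\hat T\le\tau)=e^{-s}>0$, then*
$$\mathbb P(T\le\tau)\le\exp\bigl(-s+s\,e^{2s/k}\,h(k^2/n)\bigr).$$
*For equal sizes, the same holds when both probabilities are conditioned on the size of the tagged job.*

### 5.2 Proofs of Theorems 1–3 Given Lemmas

**Proof of Theorem 1.** Condition on $X_i=x_i$ for $i\le k$. By (1), $\mathbf 1\{W_i\le\tau-x_i\}$ is a decreasing function of $\xi_i$. Lemma 1 with $m=k$ gives the conditional form of (2). Averaging over the sizes and using concavity of $v\mapsto v^{1/d}$ gives (2). ∎

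**Proof of Corollary 1.** For the first claim, integrate the tail probabilities in (2) and use $1-v^{1/d}\ge(1-v)/d$. For exponential sizes, $F(\tau)=1-e^{-(\mu-\lambda)\tau}$. The cdf $F^x$ has mean $H_x/(\mu-\lambda)$, where
$$H_x=\int_0^1\frac{1-u^x}{1-u}\,du=\sum_{j\ge1}\Bigl(\frac1j-\frac1{j+x}\Bigr).$$
The derivative of $H_x$ is $\sum_j(j+x)^{-2}\le1/x$, so $H_{k/d}\ge H_k-\ln d$. ∎

**Proof of Theorem 2.** (a) Lemma 2 gives $\kappa\ln(1-\rho)\ge k\ln(1-\rho)+k\rho\,h(d-1)$. Dividing by $\ln(1-\rho)$ and letting $\rho\downarrow0$ yields $\kappa\le k(1-h(d-1))$. The function $(1+x)(1-e^{-x})/x$ is largest at the positive root $x=1.793\ldots$ of $e^x=1+x+x^2$, where it equals $1.298\ldots$. Taking $x=d-1$ proves (a).

(b) Let tasks reach each server at rate $L$ during $[-1,0]$, and at rate $0$ before that. The task delay $W_i+1$ is within $1$ of the number of arrivals at server $i$. These numbers have mean and variance $L$ and pairwise covariance $qL$. By the central limit theorem, as $L\to\infty$,
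$$\bigl((W_i+1-L)/\sqrt L\bigr)_{i\le k}\Rightarrow(Z_i)_{i\le k},$$
a centered Gaussian vector with unit variances and correlations $q$. Taking $\tau=L-z\sqrt L$ gives
$$\mathbb P(\max_iZ_i\le-z)\le\Phi(-z)^\kappa,$$
where $\Phi$ is the standard normal cdf.

The average $\bar Z$ of the $Z_i$ has variance $d/k$ and is independent of $(Z_i-\bar Z)_i$. The left side is therefore at least
$$\mathbb P\bigl(\max_i(Z_i-\bar Z)\le1\bigr)\,\Phi\bigl(-(z+1)\sqrt{k/d}\bigr).$$
The first factor is a positive constant. Since $\ln\Phi(-z)\sim-z^2/2$, letting $z\to\infty$ gives $\kappa\le k/d$. ∎

**Proof of Theorem 3.** The case $k=1$ is trivial, so let $k\ge2$. For equal sizes, we prove the upper bounds conditionally on the tagged job's size and then average. If $\mathbb P(\hat T\le\tau)=0$, the error is zero by (2). Otherwise write $\mathbb P(\hat T\le\tau)=e^{-s}$. By (2), the error is at most
$$e^{-s/d}-e^{-s}\le(d-1)\,\frac sd\,e^{-s/d}\le\frac{d-1}e.\tag{7}$$
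In the other direction, Lemma 2 with $\rho=z/k$ gives
$$\Delta(n,k)\ge(1-z/k)^k\bigl(e^{z\,h(d-1)}-1\bigr),\qquad0<z<k.\tag{8}$$
Take $z=1$. We have $(1-1/k)^k\ge1/4$, and $h(x)\ge h(1)\min(1,x)$ with $h(1)=1/e$. This proves (3).

For (4), put $c=k^2/n$ and note that $(1-1/k)^2c\le d-1\le c$. Passing to subsequences, we may assume that $c\to\infty$ or that $c$ is bounded. If $c\to\infty$, then (8) gives $\liminf\Delta\ge1-e^{-z}$ for every $z$, so both sides of (4) tend to $1$.

Suppose that $c$ is bounded. Then $h(c)$ is bounded away from $1$, and $\psi(h(c))$ is of order $c$. By concavity, $h(d-1)\sim h(c)$. The supremum defining $\psi(h(c))$ is attained at $z=-\ln(1-h(c))/h(c)$, which is bounded. With this $z$, (8) gives $\Delta\ge(1-o(1))\psi(h(c))$.

For the matching upper bound we split on $s$. If $s\le\sqrt k$, Lemma 3 bounds the error by $\psi(e^{2/\sqrt k}h(c))\sim\psi(h(c))$. If $s>\sqrt k$, the middle term of (7) is $o(c)$ uniformly in $s$, because $d$ is bounded. ∎

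### 5.3 Proof of Lemmas

**Proof of Lemma 1.** Each $f_i(\xi_i)$ is a nonnegative decreasing function of the Poisson process of jobs, and so is any product of them. The first inequality thus follows from (F1) by induction.

Put $b=1/d_m$. After renaming $f_i^{d_m}$ as $f_i$, the second inequality becomes
$$\mathbb E\prod_if_i(\xi_i)^b\le\prod_i\bigl(\mathbb Ef_i(\xi_i)\bigr)^b.\tag{9}$$

*Step 1: reduction.* Replace $f_i$ by $\max(f_i,\varepsilon)$, and then integrate out the points of age greater than $t_0$. The resulting functions are still decreasing. By martingale convergence, (9) for these functions implies (9) in general, on letting $t_0\to\infty$ and then $\varepsilon\to0$. So we assume that $f_i\ge\varepsilon$ and that all jobs have age at most $t_0$. Then $\sigma$ is finite, and so is the intensity $\nu$ of the process of jobs $(t,S,(x_i)_{i\in S})$.

*Step 2: interpolation.* Give each job an independent uniform label in $[0,1]$. Let $\xi_i(s)$ be the part of $\xi_i$ that comes from jobs with label at most $s$. Define
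$$u_i(s,\omega)=\mathbb Ef_i\bigl(\omega+\xi_i(1-s)\bigr),\qquad\Psi(s)=\mathbb E\prod_iu_i(s,\xi_i(s))^b.$$
Then $\Psi(1)$ and $\Psi(0)$ are the left and right sides of (9), so it suffices to show that $\Psi'\le0$.

The function $u_i$ takes values in $[\varepsilon,1]$, is decreasing in $\omega$, and satisfies
$$\partial_su_i(s,\omega)=\int\bigl[u_i(s,\omega)-u_i(s,\omega+\delta_z)\bigr]\,\sigma(dz).$$
Introduce the random ratios
$$y_i(z)=\frac{u_i(s,\xi_i(s)+\delta_z)}{u_i(s,\xi_i(s))}\in(0,1].$$
As $s$ increases, jobs are added with the finite intensity $\nu$. All functions involved are bounded, so Dynkin's formula gives
$$\Psi'(s)=\mathbb E\Bigl[(C-D)\prod_iu_i(s,\xi_i(s))^b\Bigr],$$
where
$$C=b\sum_{i=1}^m\int(1-y_i)\,d\sigma,\qquad D=\int\Bigl(1-\prod_{i\in S\cap[m]}y_i(t,x_i)^b\Bigr)d\nu.$$

*Step 3: $D\ge C$ pointwise.* Consider a job with $N=|S\cap[m]|\ge1$. The inequality of arithmetic and geometric means gives
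$$1-\prod_{i\in S\cap[m]}y_i^b\ \ge\sum_{i\in S\cap[m]}\frac{1-y_i^{bN}}N.$$
Under $\nu$ restricted to $\{i\in S\}$, the pair $((t,x_i),N)$ has intensity $\sigma\otimes\mathrm{Law}(N_m)$. Hence
$$D\ge\sum_{i=1}^m\int\sum_{j\ge1}\mathbb P(N_m=j)\,\frac{1-y_i(z)^{bj}}{j}\,\sigma(dz).$$
For $0<y\le1$, the function
$$j\mapsto\frac{1-y^{bj}}j=\ln(1/y)\int_0^by^{vj}\,dv$$
is convex on $(0,\infty)$. This is where we use that $f_i$ is decreasing. By Jensen's inequality and $\mathbb EN_m=1/b$, the inner sum is at least $b(1-y_i(z))$. Thus $D\ge C$. ∎

**Proof of Lemma 2.** With unit sizes, $\lambda=\rho$. Up to a null event, a server is idle at time $0$ exactly when it receives no task during $[-1,0]$ and its workload at time $-1$ is at most $1$. Arrivals during $[-1,0]$ are independent of the workloads at time $-1$. For one server this gives
$$F(1)=1-\rho=e^{-\rho}\,\mathbb P(W_1\le1).$$
Jobs that visit $[k]$ arrive at rate $k\rho\,\mathbb E[1/N_k]$, as one sees by giving weight $1/N$ to each of the $N$ tasks that a job places in $[k]$. By the first inequality of Lemma 1,
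$$\mathbb P(T\le1)\ge e^{-k\rho\,\mathbb E[1/N_k]}\bigl((1-\rho)e^\rho\bigr)^k.$$
It remains to show that $\mathbb E[1/N_k]\le1-h(d-1)$. Given $1\in S$, the set $S\setminus\{1\}$ is a uniform $(k-1)$-subset of the other $n-1$ servers. So (F2) gives, for $0\le y\le1$,
$$\mathbb E(1-y)^{N_k-1}\le(1-qy)^{k-1}\le e^{-(d-1)y}.$$
Integrating over $y\in[0,1]$ finishes the proof. ∎

**Proof of Lemma 3.** Let $g(w)=\mathbb P(w+X>\tau)$ for i.i.d. sizes. For equal sizes with tagged size $x$, let $g(w)=\mathbf 1\{w+x>\tau\}$. Put
$$\varepsilon=\mathbb Eg(W_1),\qquad u=1-\varepsilon=e^{-s/k},\qquad\bar g=\frac1n\sum_{i=1}^ng(W_i),\qquad c=\frac{k^2}n.$$
Send the tagged job to a uniformly random $k$-subset of the servers. Then (F2) gives $\mathbb P(T\le\tau)\le\mathbb E(1-\bar g)^k$. We use $1-\bar g\le u\,e^{(\varepsilon-\bar g)/u}$, followed by Lemma 1 with $m=n$:
$$\mathbb P(T\le\tau)\le u^ke^{k\varepsilon/u}\,\mathbb E\prod_{i=1}^ne^{-p\,g(W_i)/u}\le u^ke^{k\varepsilon/u}\bigl(\mathbb Ee^{-c\,g(W_1)/u}\bigr)^{n/k}.$$
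Since $0\le g\le1$, convexity gives
$$\mathbb Ee^{-c\,g(W_1)/u}\le1-\varepsilon(1-e^{-c/u})\le\exp\bigl(-\varepsilon(1-e^{-c/u})\bigr).$$
Therefore
$$\mathbb P(T\le\tau)\le u^k\exp\Bigl(\frac{k\varepsilon}u\,h(c/u)\Bigr).$$
Finally, $k\varepsilon\le s$, and $h(c/u)\le h(c)/u$ by concavity. ∎

### 5.4 Explaining the Role of Monotonicity and Possible Extensions

Lemma 1 fails for increasing functions. Take $m=k$, and let $f_i$ indicate an arrival at server $i$ during $[-\varepsilon,0]$. One job can visit all $k$ servers, so $\mathbb E\prod_if_i$ is of order $\varepsilon$. The claimed bound would be of order $\varepsilon^{k/d}$, which is smaller when $1<k<n$.

On the other hand, Theorem 1 uses nothing about FIFO beyond monotonicity. Its proof applies, with future arrivals included in $\xi_i$, whenever a task's delay is an increasing function of its own server's input. Preemptive LCFS is one example.

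## 6 Heavy-Tailed Regime: Proof of Job Delay Asymptotics

Throughout this section the assumptions of Theorem 4 hold. We write $a=a(1/p)$ and $R=\ln k/\ln(1/p)$, so that $a\to\infty$ and $kp^R=1$. By (5), $\Lambda\,\mathbb E(X-a)^+=1-\rho$. Then (F3) gives, for every $y>0$,
$$\frac{\Lambda a}{1-\rho}\,\bar G(ya)\to(\alpha-1)y^{-\alpha},\qquad\frac{\Lambda}{1-\rho}\,\mathbb E(X-ya)^+\to y^{1-\alpha}.\tag{10}$$

**Proof Sketch.** By (10), jobs of size of order $a$ enter the system once per time of order $a$. Lemma 4 shows that much smaller jobs act as a fluid of rate $\rho$. Lemma 5 bounds the total input, which lets us ignore the distant past. Lemma 6 identifies the sets of large jobs that meet at one of the tagged job's servers.

### 6.1 Lemmas Needed for Theorem 4

**Lemma 4.** *Fix $\delta,\eta>0$.*

*(a) Let $A_i^\delta$ be $A_i$ with each size $x$ replaced by $\min(x,\delta a)$. With high probability,*
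$$A_i^\delta(t)\le(\rho+\eta)t+(1+\eta)\delta aR\qquad\text{for all }i\le k,\ t\ge0.$$

*(b) Let $t_n\to\infty$, and choose a server as a function of the jobs larger than $\delta a$. The other jobs bring it work $\rho t+o_{\mathbb P}(t_n)$ during $[-t,0]$, uniformly in $t\le t_n$.*

**Lemma 5.** *Fix $\delta>1$. For every sufficiently small $\eta>0$, there is a tight sequence of random variables $M_n$ such that, with high probability,*
$$A_i(t)-t\le(1+\eta)\delta aR+aM_n-\eta t\qquad\text{for all }i\le k,\ t\ge0.$$

Call a set of jobs *shared* if some server in $[k]$ receives a task from each of them.

**Lemma 6.** *Consider $j$ jobs with independent uniform server sets.*

*(a) The set of all $j$ jobs is shared with probability at least $1-1/(kp^j)$.*

*(b) Fix $j$, and assume the hypothesis of Theorem 4(b). The family of shared subsets converges in distribution to the family of admissible subsets of $j$ points.*

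### 6.2 Proof of Theorem 4 Given Lemmas

**Part (a).** Here $d\to1$, so the claim follows from (6) and (7).

In the other two parts it suffices to study $W^*=\max_{i\le k}W_i$, because $T=W^*+X_1$ and $X_1/a\to0$.

**Part (b).** Fix $\delta\in(0,1)$ and $K>0$, and put $t_K=Ka/(1-\rho)$. Call a job *large* if its age $t$ is at most $t_K$ and its size $x$ exceeds $\delta a$. Represent it by the point
$$(s,y)=\bigl((1-\rho)t/a,\ x/a\bigr).$$
By (10), these points converge in distribution to the finite process $\Pi\cap\bigl((0,K]\times(\delta,\infty)\bigr)$.

Let $V_n^{\delta,K}$ be the maximum of $w(I)$ over shared sets $I$ of large jobs. Server sets are independent of ages and sizes. So Lemma 6(b) gives $V_n^{\delta,K}\Rightarrow V^{\delta,K}$, the maximum of $w$ over the admissible sets in this region. Moreover, $V^{\delta,K}\uparrow V_{r,c}$ as $\delta\downarrow0$ and $K\uparrow\infty$. It remains to compare $W^*/a$ with $V_n^{\delta,K}$.

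*Lower bound.* Choose a maximizing shared set $I$. If $I$ is empty there is nothing to prove. Otherwise choose a server $i\le k$ that receives all of $I$, and let $t$ be the age of the oldest job in $I$. These choices depend only on the large jobs. By Lemma 4(b),
$$W^*\ge A_i(t)-t\ge a\sum_Iy-(1-\rho)t-o_{\mathbb P}(a)=aV_n^{\delta,K}-o_{\mathbb P}(a).$$

*Upper bound.* Since $kp^{r+1}\to0$, eventually $R\le r+1$. Apply Lemma 5 with its parameter $\delta$ equal to $2$. It shows that $A_i(t)-t<0$ for all $i\le k$ and $t>t_K$, except with probability at most $\varepsilon_K+o(1)$, where $\varepsilon_K\to0$ as $K\to\infty$.

For $t\le t_K$, let $I$ be the set of large jobs that server $i$ receives during $[-t,0]$. This set is shared, and $A_i(t)\le A_i^\delta(t)+a\sum_Iy$. By Lemma 4(a), with high probability, for all such $i$ and $t$,
$$\frac{A_i(t)-t}a\le w(I)+\frac{\eta K}{1-\rho}+(1+\eta)\delta(r+1).$$
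If $\eta$ is small enough in terms of $\delta$ and $K$, the right side is at most $V_n^{\delta,K}+(r+2)\delta$.

Together, the two bounds give
$$\limsup_n\ \mathbb P\bigl(|W^*/a-V_n^{\delta,K}|>(r+2)\delta\bigr)\le\varepsilon_K.$$
Letting $\delta\downarrow0$ and $K\uparrow\infty$ proves that $W^*/a\Rightarrow V_{r,c}$.

**Part (c).** Since $R\to\infty$, Lemma 5 gives $W^*/(aR)\le(1+\eta)\delta+o_{\mathbb P}(1)$. The factor $(1+\eta)\delta$ can be made arbitrarily close to $1$.

For the lower bound, fix $\varepsilon\in(0,1)$ and put
$$t_n=\frac{(1-\varepsilon)R}{\Lambda\bar G(a)},$$
which is of order $aR$ by (10). Let $I$ be the set of jobs larger than $a$ that arrive during $[-t_n,0]$. Their number is Poisson with mean $(1-\varepsilon)R$, so it is at most $(1-\varepsilon/2)R$ with high probability. In that case $kp^{|I|}\ge k^{\varepsilon/2}$. By Lemma 6(a), $I$ is shared with high probability.

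The sizes of these jobs, divided by $a$, are i.i.d. Their laws are uniformly integrable in $n$, because (F3) gives
$$\frac{\mathbb E[X;X>ya]}{a\bar G(a)}\to\frac{\alpha}{\alpha-1}\,y^{1-\alpha}.$$
By the weak law of large numbers, their total size is
$$\Lambda t_n\,\mathbb E[X;X>a]+o_{\mathbb P}(aR)=(1-\varepsilon)aR+(1-\rho)t_n+o_{\mathbb P}(aR).$$
Take the first server in $[k]$ that receives all of $I$. By Lemma 4(b), it also receives work $\rho t_n+o_{\mathbb P}(aR)$ from the other jobs. Subtracting $t_n$ gives $W^*\ge(1-\varepsilon)aR-o_{\mathbb P}(aR)$. ∎

### 6.3 Proof of Lemmas

**Proof of Lemma 4.** (a) Set
$$\zeta=\frac1{1+\eta/2},\qquad\gamma=\frac{\zeta\ln(1/p)}{\delta a},\qquad Y=\min(X,\delta a).$$
Then $e^{\gamma Y}\le p^{-\zeta}$. Choose $\varepsilon>0$ with $\rho e^\varepsilon<\rho+\eta$. We have
$$\frac{\mathbb E(e^{\gamma Y}-1)}\gamma\le\mathbb E[Ye^{\gamma Y}]\le e^\varepsilon\,\mathbb EX+p^{-\zeta}\,\mathbb E[X;X>\varepsilon/\gamma].$$
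By (6), $\varepsilon/\gamma=p^{-1/(\alpha-1)+o(1)}$. By (F3), the last term is then $p^{1-\zeta+o(1)}$, which tends to $0$.

For large $n$ we thus have $\lambda\,\mathbb E(e^{\gamma Y}-1)\le(\rho+\eta)\gamma$. This makes $\exp\bigl(\gamma(A_i^\delta(t)-(\rho+\eta)t)\bigr)$ a supermartingale starting at $1$. By the maximal inequality and a union bound, the claim fails with probability at most
$$k\,e^{-\gamma(1+\eta)\delta aR}=k^{1-\zeta(1+\eta)}\to0.$$

(b) Jobs of size at most $\delta a$ are independent of the larger ones, so by symmetry we may consider server $1$. The law of $A_1$ does not depend on $n$, and the strong law gives $\sup_{t\le t_n}|A_1(t)-\rho t|=o_{\mathbb P}(t_n)$. The part of $A_1(t_n)$ due to jobs larger than $\delta a$ has mean $\lambda t_n\mathbb E[X;X>\delta a]=o(t_n)$. ∎

**Proof of Lemma 5.** Let $B(t)$ be the sum of $(x-\delta a)^+$ over all jobs that enter the system during $[-t,0]$, counting each job once. Then $A_i\le A_i^\delta+B$ for every $i$. Take $\eta$ so small that $v:=1-\rho-2\eta$ exceeds $(1-\rho)\delta^{1-\alpha}$, and set
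$$M_n=\frac1a\sup_{t\ge0}\,\bigl(B(t)-vt\bigr).$$
The stated inequality follows from Lemma 4(a).

By (F4), $M_n$ is a sum of a geometric number of i.i.d. terms. By (10), the geometric parameter tends to $(1-\rho)\delta^{1-\alpha}/v<1$. The probability that one term exceeds $y$ is
$$\frac{\mathbb E(X-(\delta+y)a)^+}{\mathbb E(X-\delta a)^+}\to(1+y/\delta)^{1-\alpha}.$$
Hence $M_n$ is tight. ∎

**Proof of Lemma 6.** (a) Let $Z$ count the servers in $[k]$ that receive all $j$ jobs, so that $\mathbb EZ=kp^j$. Two given servers both do so with probability $(pq)^j\le p^{2j}$. Thus $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives the claim.

(b) Let $U_{il}$, for $i\le n$ and $l\le j$, be i.i.d. uniform on $[0,1]$. Let job $l$ use the set $S_l$ of the $k$ servers with the smallest $U_{il}$. Put
$$S_l^\pm=\{i:U_{il}\le p(1\pm k^{-1/3})\}.$$
By Chebyshev's inequality, $S_l^-\subseteq S_l\subseteq S_l^+$ for all $l$ with high probability.

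Fix either sign. The patterns $\{l:i\in S_l^\pm\}$, for $i\le k$, are i.i.d., and each equals a given $I\subseteq[j]$ with probability $(1+o(1))p^{|I|}$. With high probability, every pattern of size less than $r$ occurs and no pattern of size greater than $r$ occurs. By the Poisson limit for multinomial counts, the numbers of occurrences of the patterns of size $r$ converge to independent Poisson variables with mean $c$. If $c=\infty$, they tend to infinity.

So the shared families built from $S^-$ and from $S^+$ both have the claimed limit law. They are nested, and their bounded cardinalities have the same limiting mean, so they coincide with high probability. With high probability the true shared family lies between them. ∎

### 6.4 Proof of Corollary 2

The mean number of points of $\Pi$ with $y-s>v$ is $v^{1-\alpha}$. Hence
$$\mathbb P(V_{1,c}\le v)=\exp\bigl(-(1-e^{-c})v^{1-\alpha}\bigr).$$
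We also use that convergence to a continuous cdf is uniform.

(a) Put $z=cv^{1-\alpha}$. By (6), $\mathbb P(\hat T\le va)\to e^{-z}$. By Theorem 4(b), $\mathbb P(T\le va)\to e^{-(1-h(c))z}$. The supremum of the difference is $\psi(h(c))$.

(b) Theorem 4(b) applies with $r=1$ and $c=\infty$, so $\mathbb P(T\le va)\to\exp(-v^{1-\alpha})$. If $x_0$ is a median of $G$, then
$$2^{-1/d}\,\mathbb P(W_1\le va-x_0)^{k/d}\le\mathbb P(\hat T\le va)^{1/d}\le\mathbb P(W_1\le va)^{k/d}.$$
Here $d\to\infty$ and $k/d\sim1/p$. By (6), both outer terms tend to $\exp(-v^{1-\alpha})$.

(c) Theorem 4(a) applies for $\beta<1/2$, and Theorem 4(b) applies for $\beta\ge1/2$. All the limit laws are concentrated on $(0,\infty)$, so the claim follows from (6). ∎

## 7 Conclusions

With i.i.d. sizes, job delay in the limited fork-join model lies between the maximum of $k/d$ and the maximum of $k$ independent task delays. The independence upper bound of Wang et al. is therefore accurate, uniformly over loads and size distributions, when $k=o(\sqrt n)$. Our examples show that no larger range is possible.

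With equal, regularly varying sizes, the same threshold appears at every fixed load. For $k=n^\beta$ with $1/2<\beta<1$, independence overestimates delay by a polynomial factor, and it predicts that delay grows with $\beta$ when delay in fact falls.

We leave open the best exponent for steady-state FIFO at finite $n$ and $k$. Theorems 1 and 2 locate it between $k/d$ and $1.3\,k/d$.

## Appendix A: Standard Facts

**(F1) Harris–FKG inequality** [15, Theorem 8.5]. Bounded measurable decreasing functions $f,g$ of a Poisson process with $\sigma$-finite intensity satisfy $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$.

**(F2) Maclaurin's inequality** [16]. If $y_1,\dots,y_m\ge0$ and $S$ is a uniform $j$-subset of $[m]$, then $\mathbb E\prod_{i\in S}y_i\le\bigl(\frac1m\sum_iy_i\bigr)^j$.

**(F3) Karamata's theorem** [17]. Suppose that $\bar G$ is regularly varying with index $-\alpha<-1$, meaning that $\bar G(yx)/\bar G(x)\to y^{-\alpha}$ as $x\to\infty$ for each $y>0$. Then $\bar G(x)=x^{-\alpha+o(1)}$, and
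$$\mathbb E(X-x)^+\sim\frac{x\bar G(x)}{\alpha-1},\qquad\mathbb E[X;X>x]\sim\frac{\alpha\,x\bar G(x)}{\alpha-1}.$$

**(F4) Pollaczek–Khinchine formula** [18]. Let $B$ be compound Poisson with rate $\Lambda$ and jumps $Y\ge0$, where $0<\Lambda\mathbb EY<v$. Then $\sup_t(B(t)-vt)$ is distributed as a sum of $M$ i.i.d. variables with tail $\mathbb E(Y-x)^+/\mathbb EY$. Here $M$ is independent of these variables, and $\mathbb P(M\ge j)=(\Lambda\mathbb EY/v)^j$.

**(F5) Heavy-tailed workload** [19]. Under the assumption of (F3), $\mathbb P(W_1>x)\sim\frac\lambda{1-\rho}\,\mathbb E(X-x)^+$ as $x\to\infty$.
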